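# How Much Can a Larger Budget Buy? Worst-Case Returns to Seeding in RecMax

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RECMAX asks for seed users whose ratings make a recommender system show a new product to as many other users as possible. Experiments with seeding heuristics exhibit both tipping points and saturation as the budget grows. We ask how far these effects can go under optimal seeding: by what factor can the best campaign with $K$ seeds beat the best campaign with $k\le K$ seeds?

We determine the worst-case factor for User-based weighted-average prediction with a similarity matrix of rank at most $r$. If predictions use the $d$ nearest neighbors and prior ratings are allowed, it is $\Theta((K/k)^{\min\{d,\lfloor r/2\rfloor\}})$, for fixed $d$, fixed $r\ge2$ and $k\ge d$. If there is no upper or lower limit on the number of neighbors and the product has no prior ratings, the answer is very different. We find it for all $r,k,K$ up to absolute constants; when $k\ge\max\{2,r^2\}$, it is $\Theta(\min\{r,\log K/\log k\})$. In this second setting, the best single seed is a $4r$-approximation for every budget. For Item-based prediction with at least two neighbors allowed, no finite factor exists.

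**Keywords:** Recommender Systems, Seed Set Selection, Shallow Cuttings, Lewis Weights.

## 1. INTRODUCTION

A company launching a product can give samples to a few users and let a recommender system (RS) carry their ratings to everyone else. Goyal and Lakshmanan [1] formalized the choice of these *seed* users as RECMAX. Its objective, the *hit score*, counts the other users who are recommended the product. They showed that the problem is hard to approximate and evaluated several heuristics.

Their experiments reveal a striking dependence on the budget. On Movielens, one heuristic earns 5.76 hits per seed from its first 50 seeds and 16.84 per seed from the next 200. Past this tipping point the curve flattens. These curves describe particular heuristics, so they leave open what the RS itself permits. Can doubling the budget multiply the *optimal* hit score by a thousand? When does a small campaign capture a fixed share of what any campaign could achieve?

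We study these questions through the *budget gap*, the largest possible ratio between the optimal hit scores at budgets $K$ and $k\le K$. For a monotone submodular objective, the ratio is at most $K/k$. The hit score has neither property. We find that its gap is governed by the limit $d$ on the number of neighbors and the rank $r$ of the similarity matrix. Our contributions are as follows.

- For Item-based prediction with $d\ge2$, one extra seed can raise the optimum from zero to an arbitrarily large number (§4).
- For User-based prediction with prior ratings allowed, fixed $d$ and $r\ge2$, and $k\ge d$, the gap is $\Theta((K/k)^{\min\{d,\lfloor r/2\rfloor\}})$. Thus optimal hits per seed can grow by an unbounded factor exactly when $d\ge2$ and $r\ge4$ (§5).
- For User-based prediction with no limits on the number of neighbors and no prior ratings, the gap is
$$\Theta\Big(\min\Big\{r,\ \min_{t\in\{1,2,\dots\}}\Big(t+\frac rk\Big(\frac Kr\Big)^{1/t}\Big)\Big\}\Big),$$
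with absolute constants. Among $n$ users, $\lceil\sqrt{rn}\,\rceil$ seeds therefore achieve a constant fraction of the unlimited-budget optimum. The best single seed achieves a $1/(4r)$ fraction, and the exponent of $r$ is optimal for polynomial-time algorithms unless P=NP (§6).

We discuss earlier work in §2, define the problem in §3, and conclude in §7.

## 2. RELATED WORK

**Seeding and promotion.** The closest work is [1], whose hardness results compare an algorithm with the optimum at one budget. We compare optima at two budgets, and we know of no published bounds on this ratio. Liu et al. [2] evaluate degree-based seeding empirically. Anava et al. [3] choose raters of a new item to minimize prediction error. Haddadan et al. [4] give approximation algorithms for promoting an item under linear social influence, where the influencers are given and their rankings are optimized. In classical influence maximization [5], submodularity rules out increasing returns.

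**Nearest neighbors.** Condensation [6, 7] shrinks a training set while preserving classifications. In our problem the size is prescribed and the fraction of queries served is the objective. The upper bound in §5 applies Matoušek's shallow cutting theorem [8]. The matching construction adapts the polynomial description of cyclic polytopes [9], with ratings arranged so that no other neighborhood can replace the intended one.

**Sampling.** Section 6 borrows Auerbach bases from $\ell_1$ sampling [10], a rounded form of Lewis weights [11, 12], and the fourth moment method [13]. Sampling uniformly within geometric scales is also familiar from coresets [14]. Sparsification theorems, including the linear-size $\ell_1$ sparsifiers of Reis and Rothvoss [15], produce weighted samples and approximate values. A campaign cannot weight its seeds, and a user may clear her threshold by an arbitrarily small amount, so those theorems do not give our bounds. The Manickam–Miklós–Singhi problem [16] does concern exact signs of subset sums, but for uniform samples and with no rank constraint.

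## 3. BACKGROUND AND PROBLEM STUDIED

Let $V$ be a finite set of users and $\rho$ the new item. User $u$ would give $\rho$ the rating $R_u\ge0$, and user $v$ has a rating threshold $\theta_v\ge0$. Both are inputs. A set $P$ of *prior raters* has already rated $\rho$, and seeds come from $V\setminus P$.

A User-based system has a symmetric similarity matrix $w$, whose entries may be negative. As in the experiments of [1], ratings of $\rho$ do not change $w$. Given seeds $S$, let $N_S(v)$ consist of the $d$ members of $S\cup P$ with largest $w(\cdot,v)$, or all of them if there are fewer. Ties are broken by a fixed order. The predicted rating is
$$\hat R(v,\rho)=\frac{\sum_{u\in N_S(v)}w(u,v)R_u}{\sum_{u\in N_S(v)}|w(u,v)|}.\tag{1}$$
No prediction is made if the denominator vanishes, or if $|N_S(v)|$ is below a *quorum* $q\le d$. The experiments of [1] use $d=25$ and $q=5$. We write $d=\infty$ when there is no neighbor limit. An instance is *plain* if $P=\emptyset$ and $q=1$.

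A user $v\notin S\cup P$ is *hit* if $\hat R(v,\rho)>\theta_v$. Define the *margin*
$$a_{uv}=w(u,v)R_u-\theta_v|w(u,v)|.$$
When the quorum is met, such a user is hit exactly when
$$\sum_{u\in N_S(v)}a_{uv}>0.\tag{2}$$
Let $f(S)$ be the number of hit users. Since $f$ is not monotone, we allow budget to go unspent and put $\mathrm{OPT}(k)=\max_{|S|\le k}f(S)$.

**PROBLEM 1 (BUDGET GAP).** Given a class of instances and integers $1\le k\le K$, find the least $G$ such that $\mathrm{OPT}(K)\le G\cdot\mathrm{OPT}(k)$ for every instance in the class.

Our constructions use ratings in $[1,5]$ and two kinds of users. *Candidates* have threshold 5 and are never hit. The others form the *audience*. Both kinds may be chosen as seeds.

## 4. DOES A LARGER BUDGET HELP?

In some systems, a single extra seed makes all the difference. An Item-based system predicts
$$\hat R(v,\rho)=\frac{\sum_i w(i,\rho)R(v,i)}{\sum_i|w(i,\rho)|},$$
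summing over the $d$ items most similar to $\rho$ among those rated by $v$. Here $w(i,\rho)$ is the cosine between the vectors $(R(u,i)-\bar R_u)_u$ and $(R_u-\bar R_u)_u$, indexed by users who rated both items. As in [1, Theorem 2], a seed's mean rating $\bar R_u$ includes $\rho$.

**PROPOSITION 1.** *For Item-based prediction with $d\ge2$ and all $k,M\ge1$, there is an instance with $\mathrm{OPT}(k)=0$ and $\mathrm{OPT}(k+1)=M$.*

PROOF. Take $k+1$ candidates. Put $c_u=1/(2k)$ for $k$ of them and $c_u=-1/2$ for the last. Candidate $u$ rates three old items $4.5$, $3.5+c_u$ and $1.5-c_u$. Each of $M$ audience users rates only the first two items, with 5 and 4. Everyone would rate $\rho$ with 4.5.

A seeded candidate has mean 3.5. A seeded audience user has mean 4.5 and contributes nothing to the numerators of the cosines. Hence $w(1,\rho)>0$ whenever a candidate is seeded, and no prediction is made otherwise. The numerator of $w(2,\rho)$ is the sum of $c_u$ over seeded candidates. A nonempty such sum vanishes only if all $k+1$ are seeded.

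The audience's prediction is therefore 5 when all candidates are seeded, and smaller or undefined otherwise. There are finitely many seed sets, so a threshold close enough to 5 completes the instance. □

User-based prediction with $d=\infty$ and one prior rating also has an infinite gap. Let all similarities be 1, the prior rating be 1, and all other ratings be 5. Then $j$ seeds give the strictly increasing prediction $(1+5j)/(1+j)$, and we may set every threshold to its value at $j=k$.

Plain User-based instances behave better. By (2), each hit user has a positive margin from some seed, and that seed alone would hit her. So for every $d$,
$$\mathrm{OPT}(K)\le K\cdot\mathrm{OPT}(1).\tag{3}$$
If also $d=\infty$, split the seeds into groups of at most $k$. Each hit user has a positive sum on some group, so
$$\mathrm{OPT}(K)\le\lceil K/k\rceil\cdot\mathrm{OPT}(k).\tag{4}$$

Two User-based cases remain: finite $d$, and plain instances with $d=\infty$.

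## 5. THE GAP WITH A NEIGHBOR LIMIT

A subset of $S$ that retains the $d$ seeds nearest to $v$ leaves her prediction unchanged. We want one small subset that does this for many users. The following theorem provides it.

**Shallow cutting theorem [8].** *Fix $r\ge2$. Given $n$ nonvertical hyperplanes in general position in $\mathbb R^r$ and integers $1\le s,d\le n$, the points with at most $d$ hyperplanes below them can be covered by $O(s^{\lfloor r/2\rfloor}(1+ds/n)^{\lceil r/2\rceil})$ possibly unbounded simplices, each with its interior met by at most $n/s$ hyperplanes.*

**LEMMA 1.** *Let $d\le k\le K$. Every User-based instance with neighbor limit $d$ satisfies*
$$\mathrm{OPT}(K)\le\frac{\binom Kd}{\binom kd}\,\mathrm{OPT}(k).$$
*If $w$ has rank at most $r$, where $r\ge2$, then also $\mathrm{OPT}(K)\le O_{d,r}((K/k)^{\lfloor r/2\rfloor})\cdot\mathrm{OPT}(k)$.*

PROOF. Let $S$ attain $\mathrm{OPT}(K)$. We may assume $|S|>k$. For each hit user $v$, let $e_v$ be her $d$ nearest members of $S$. Every $T$ with $e_v\subseteq T\subseteq S$ hits $v$. A uniform $k$-subset of $S$ contains $e_v$ with probability $\binom kd/\binom{|S|}d$, which proves the first claim.

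By that claim, $\mathrm{OPT}(2d)\le\binom{2d}d\mathrm{OPT}(d)$. It thus suffices to prove the second claim for $k\ge2d$.

Write $w(u,v)=\langle x_u,y_v\rangle$ in $\mathbb R^r$. Hit users have $y_v\ne0$, so we can choose coordinates in which each of their vectors has a nonzero last entry. Positive scaling of $y_v$ preserves the ranking of neighbors. We may therefore write $y_v=(z_v,\pm1)$ and treat the two signs separately.

Associate with $u\in S$ the graph of $z\mapsto-\langle x_u,(z,\pm1)\rangle$. Add tiny constants to these functions to implement the tie-breaking order. Then perturb the hyperplanes into general position, preserving their order over every $z_v$. Over $z_v$, between the $d$-th and $(d+1)$-st lowest hyperplanes, there is an open ball whose points have exactly the hyperplanes of $e_v$ below them.

Apply the cutting theorem with $s=\lceil2|S|/k\rceil$. Since $ds/|S|\le3/2$, it gives $O((K/k)^{\lfloor r/2\rfloor})$ simplices. Assign each $v$ to a simplex $\Delta$ whose interior meets her ball.

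Let $T_\Delta$ consist of the seeds whose hyperplanes either meet this interior or lie below all of it. Then $e_v\subseteq T_\Delta$. There are at most $k/2$ seeds of the first kind. Those of the second kind belong to $e_v$, so there are at most $d\le k/2$ of them. Hence $O((K/k)^{\lfloor r/2\rfloor})$ campaigns of size at most $k$ together hit everyone hit by $S$. □

For the converse, call a maximal block of consecutive integers in a set a *run*. Given $1\le h\le d$, let $\mathcal F_j$ be the family of $d$-subsets of $\{1,\dots,j\}$ with at most $h$ runs. For $j\ge d$,
$$|\mathcal F_j|=\sum_{i=1}^h\binom{d-1}{i-1}\binom{j-d+1}{i}=\Theta_d(j^h).\tag{5}$$

**LEMMA 2.** *For $1\le h\le d\le K$ and any quorum $q\le d$, there is an instance of rank at most $2h$, with one prior rater, in which $\mathrm{OPT}(j)=|\mathcal F_j|$ for all $d\le j\le K$.*

PROOF. Create candidates $1,\dots,K$, a prior rater $K+1$, and an audience user $v_e$ for each $e\in\mathcal F_K$.

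*Similarities.* Suppose $e$ has runs $[\alpha_1,\beta_1],\dots,[\alpha_i,\beta_i]$, from left to right. Let $\pi_e$ be the monic polynomial with the $2i-1$ roots
$$\alpha_1-\tfrac12,\ \beta_1+\tfrac12,\ \dots,\ \alpha_{i-1}-\tfrac12,\ \beta_{i-1}+\tfrac12,\ \alpha_i-\tfrac12.$$
At an integer $s$, it is positive if $s\in e$ or $s>\max e$, and negative otherwise.

Give $v_e$ the coefficient vector of $\pi_e$ in $\mathbb R^{2h}$. Give user $s\le K+1$ the vector $\gamma^s(1,s,\dots,s^{2h-1})$, where $\gamma=(2K+2)^{-2h}$. Let similarities be inner products, so that $w(s,v_e)=\gamma^s\pi_e(s)$.

We have $2^{1-2h}\le|\pi_e(s)|\le(K+1)^{2h-1}$, so the positive values of $w(s,v_e)$ decrease strictly with $s$. Thus $e$ is the set of $d$ users nearest to $v_e$ among $1,\dots,K+1$.

Each $\pi_e$ has odd degree and positive roots, so its coefficients alternate in sign, starting with a negative constant term. Any two audience users consequently have positive similarity.

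*Ratings.* Let $w_{\min}>0$ and $w_{\max}$ be the extreme values of $|w(u,v)|$ over audience users $v$ and users $u\ne v$. Put $Q=2+2d\,w_{\max}/w_{\min}$. Set $\delta_s=Q^{s-K-1}$ for $s\le K+1$, and $\delta_u=1$ for audience users. Define
$$R_u=5-\delta_u,\qquad\theta_{v_e}=5-2\delta_{\max e}.$$

Fix $v=v_e$ and write $\delta=\delta_{\max e}$. There are three cases for $u\neq v$.

- If $u\in e$, then $a_{uv}=w(u,v)(2\delta-\delta_u)$ lies strictly between $0$ and $2w_{\max}\delta$.
- If $u\notin e$ and $w(u,v)>0$, then $\delta_u\ge Q\delta$. So $a_{uv}\le-w_{\min}(Q-2)\delta=-2d\,w_{\max}\delta$.
- If $w(u,v)<0$, then $a_{uv}\le-w_{\min}\le-2d\,w_{\max}\delta$, because $Q\delta\le1$.

Therefore
$$\sum_{u\in N}a_{uv}>0\quad\Longleftrightarrow\quad\emptyset\ne N\subseteq e.\tag{6}$$

*Optima.* If $T$ hits $v_e$, then $N_T(v_e)$ excludes the prior rater by (6). It must then have $d$ members, so it equals $e$, and $e\subseteq T$. Conversely, every set of candidates containing $e$ hits $v_e$.

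Relabeling the candidates in $T$ consecutively does not increase the number of runs of any subset. Hence $j$ seeds hit at most $|\mathcal F_j|$ users, and $\{1,\dots,j\}$ attains this. □

**THEOREM 1.** *Fix $d\ge1$ and $r\ge2$, and put $h=\min\{d,\lfloor r/2\rfloor\}$. Consider User-based instances with neighbor limit $d$ and rank at most $r$, and budgets $d\le k\le K$.*

*(a) With prior ratings allowed and any quorum $q\le d$, the budget gap is $\Theta((K/k)^h)$. If $r\ge2d$, it equals $\binom Kd/\binom kd$.*

*(b) For plain instances, the budget gap is $\Theta(\min\{K,(K/k)^h\})$.*

*The constants depend only on $d$ and $r$.*

PROOF. Part (a) follows from Lemmas 1 and 2 and (5). When $h=d$, the family $\mathcal F_j$ contains all $d$-subsets, which gives the exact value.

For (b), the upper bound follows from Lemma 1 and (3). For the lower bound, delete the prior rater in Lemma 2. By (6), a set of between $d$ and $k$ seeds still hits at most $|\mathcal F_k|$ users. A smaller nonempty set $T$ hits $v_e$ only if $T\subseteq e$.

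A given element lies in $O_d(K^{h-1})$ members of $\mathcal F_K$, since its own run has at most $d^2$ choices and each other run at most $dK$. Thus $\mathrm{OPT}(k)=O(k^h+K^{h-1})$, while $\mathrm{OPT}(K)=\Theta(K^h)$. □

## 6. THE GAP WITHOUT A NEIGHBOR LIMIT

Throughout this section, instances are User-based and plain, $d=\infty$, and $w$ has rank at most $r$.

The absolute values in (1) can give the margin matrix a rank much larger than $r$. We compare it with
$$b_{uv}=w(u,v)(R_u-\theta_v).$$
If $w(u,v)\ge0$, then $a_{uv}=b_{uv}$. Otherwise $a_{uv}=-|w(u,v)|(R_u+\theta_v)\le-|b_{uv}|$. So
$$|b_{uv}|\le|a_{uv}|,\qquad\text{and}\qquad a_{uv}>0\ \Rightarrow\ a_{uv}=b_{uv}.\tag{7}$$
The matrix $b$ is a difference of two matrices of rank at most $r$. For a seed set $S$, the vectors $(b_{uv})_{u\in S}$ thus span a space $\mathcal B_S\subseteq\mathbb R^S$ of dimension $D\le2r$. By (7), the vector of a hit user is nonzero. When $v$ is fixed, we drop it from the subscripts.

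**LEMMA 3.** *Every seed set $S$ satisfies $f(S)\le4r\cdot\mathrm{OPT}(1)$.*

PROOF. Assume $f(S)>0$. Among $D$-tuples of vectors of $\ell_1$ norm 1 in $\mathcal B_S$, choose $e^1,\dots,e^D$ with the largest absolute determinant. By Cramer's rule, every coordinate of $b\in\mathcal B_S$ in this basis has absolute value at most $\|b\|_1$. With $s_u=\sum_i|e^i_u|$, we obtain $|b_u|\le s_u\|b\|_1$ and $\sum_us_u=D$.

For a hit user, (2) and (7) give
$$\sum_{u:a_u>0}b_u=\sum_{u:a_u>0}a_u>\tfrac12\|a\|_1\ge\tfrac12\|b\|_1.$$
So $\sum_{u:a_u>0}s_u>1/2$. A single seed drawn with probabilities $s_u/D$ hits this user with probability above $1/(4r)$. Summing over hit users proves the lemma. □

To make use of more seeds, we sample $S$ at a few different rates. Seeds sampled at the same rate have equal importance weights, so they can serve as a campaign of their own.

**LEMMA 4.** *Let $|S|\le K$, $K>r$ and $\mathcal B_S\neq\{0\}$. For every integer $t\ge1$, there are rates $p_u\in(0,1/2]$, $u\in S$, taking at most $2t$ values, such that $\sum_up_u\le2r(K/r)^{1/t}$ and*
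$$\frac{b_u^2}{p_u^2}\le2\sum_{u'\in S}\frac{b_{u'}^2}{p_{u'}}\qquad\text{for all }b\in\mathcal B_S,\ u\in S.\tag{8}$$

PROOF. Choose vectors $x_u$ spanning $\mathbb R^D$ such that $\mathcal B_S=\{(\langle x_u,y\rangle)_u:y\in\mathbb R^D\}$. Put $\Lambda=(K/r)^{1/(2t)}>1$ and $M=\sum_ux_ux_u^\top/p_u$.

Start with every $p_u=\frac12\Lambda^{1-2t}$. While some $u$ satisfies
$$x_u^\top M^{-1}x_u>2p_u^2,$$
multiply $p_u$ by $\Lambda$ and update $M$.

Since $M\succeq x_ux_u^\top/p_u$, we always have $x_u^\top M^{-1}x_u\le p_u$. So a rate of $1/2$ is never raised, and the process stops with at most $2t$ distinct rates. At termination, Cauchy–Schwarz gives
$$\langle x_u,y\rangle^2\le(x_u^\top M^{-1}x_u)(y^\top My)\le2p_u^2\,y^\top My,$$
which is (8).

The rates that were never raised sum to at most $\frac12K\Lambda^{1-2t}=r\Lambda/2$. During the process, $M^{-1}$ only increases in the positive semidefinite order. Considering the last raise of $u$, we see that each raised rate satisfies $2(p_u/\Lambda)^2<x_u^\top M^{-1}x_u$ at termination. These rates therefore sum to at most
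$$\frac{\Lambda^2}2\sum_u\frac{x_u^\top M^{-1}x_u}{p_u}=\frac{\Lambda^2D}2\le r\Lambda^2.$$
The total is at most $2r\Lambda^2$. □

A hit user may have almost no slack, so we need the sampled margin to reach its mean with constant probability. The next lemma gives this even when negative terms are unbounded, as (7) allows.

**LEMMA 5.** *Let $\xi_u$ be finitely many independent Bernoulli variables with means $p_u\le1/2$. Suppose that $\tau_0>0$ and real numbers $z_u\le\tau_0$ satisfy $\sum_up_u\min\{|z_u|,\tau_0\}^2\ge\tau_0^2/2$. Then*
$$\Pr\Big[\sum_uz_u(\xi_u-p_u)\ge0\Big]\ge\frac1{88}.$$

PROOF. The continuous function $\tau\mapsto\sum_up_u\min\{|z_u|/\tau,1\}^2$ is at least $1/2$ at $\tau_0$ and tends to zero. It therefore equals $1/2$ at some $\tau\ge\tau_0$. Rescale so that $\tau=1$.

Let $Z=\{u:|z_u|>1\}$ and $\lambda=\sum_{u\in Z}p_u$. Every $z_u$ with $u\in Z$ is negative, and $\sum_{u\notin Z}p_uz_u^2=\frac12-\lambda$. With probability at least $1-\lambda\ge1/2$, all $\xi_u$ with $u\in Z$ vanish. These indices then contribute at least $\lambda$ to the sum.

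The remaining contribution $Y$ is independent of this event. It has mean zero and variance $\sigma^2$ between $\frac12(\frac12-\lambda)$ and $\frac12-\lambda$. It suffices to show that $\Pr[Y\ge-\lambda]\ge1/44$.

If $\lambda\ge1/4$, then $\sigma^2\le1/4$, and Cantelli's inequality gives $\Pr[Y\ge-1/4]\ge1/5$.

If $\lambda<1/4$, then $\sigma^2\ge1/8$. Each summand of $Y$ has absolute value at most 1, so $\mathbb EY^4\le3\sigma^4+\sigma^2\le11\sigma^4$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma^3/\sqrt{\mathbb EY^4}\ge\sigma/\sqrt{11}$. Also $\mathbb E|Y|=2\,\mathbb E\max\{Y,0\}\le2\sigma\sqrt{\Pr[Y>0]}$. Hence $\Pr[Y>0]\ge1/44$. □

For lower bounds, we can prescribe margins freely.

**LEMMA 6.** *Every real matrix with at most $r$ columns is the candidate-to-audience margin matrix of a plain instance of rank at most $r$, in which margins between distinct audience users are zero.*

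PROOF. Give the audience standard basis vectors, ratings 4 and thresholds 4. Give candidate $u$ rating 5 and the vector whose $v$-th entry is $a_{uv}$ if $a_{uv}\ge0$, and $a_{uv}/9$ otherwise. Let similarities be inner products. A candidate's margin is then $w(u,v)$ when $w(u,v)\ge0$ and $9w(u,v)$ otherwise, as required. □

**THEOREM 2.** *For integers $r\ge1$ and $1\le k\le K$, put*
$$\Phi=\min_{t\in\{1,2,\dots\}}\Big(t+\frac rk\Big(\frac Kr\Big)^{1/t}\Big),\qquad g=\min\{r,\Phi\}.$$
*The budget gap $G$ of plain User-based instances with $d=\infty$ and rank at most $r$ satisfies $g/20\le G\le176g$.*

PROOF. *Upper bound.* Lemma 3 gives $G\le4r$. If $K\le r$, then $\Phi=1+K/k$ and (4) suffices. Let $K>r$, let $S$ attain $\mathrm{OPT}(K)>0$, and fix $t$.

Sample $U\subseteq S$ independently with the rates of Lemma 4. For a user $v$ hit by $S$, put $z_u=a_u/p_u$ and $\tau_0^2=2\sum_ub_u^2/p_u>0$. By (7) and (8),
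$$z_u\le\tau_0\qquad\text{and}\qquad\min\{|z_u|,\tau_0\}\ge|b_u|/p_u.$$
So Lemma 5 applies. With probability at least $1/88$,
$$\sum_{u\in U}\frac{a_{uv}}{p_u}\ge\sum_{u\in S}a_{uv}>0.\tag{9}$$

Partition $U$ by rate, and split the classes into pieces of size at most $k$. This takes at most $2t+|U|/k$ pieces. The left side of (9) is a positive combination of the margin sums of the pieces. Thus, whenever (9) holds, some piece hits $v$.

Each piece hits at most $\mathrm{OPT}(k)$ users. Taking expectations gives
$$\frac{\mathrm{OPT}(K)}{88}\le\Big(2t+\frac{2r}k\Big(\frac Kr\Big)^{1/t}\Big)\mathrm{OPT}(k),$$
so $G\le176\Phi$.

*Lower bound.* Lemma 6, applied to the identity matrix of order $\min\{r,K\}$, gives $G\ge\max\{1,\min\{r,K\}/k\}$. This is enough if $K\le r$ or if $g\le20\max\{1,r/k\}$. Assume that neither holds, and set
$$A=\frac{gk}{2r}>10,\quad Q=\lceil A\rceil,\quad L=\lfloor g/4\rfloor,\quad B=\lfloor r/L\rfloor.$$
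Then $L\ge g/5$ and $B\ge r/(2L)\ge2r/g$, so $Q\ge k/B$. Taking $t=2L\le g/2$ in the definition of $\Phi\ge g$ shows that $K\ge rA^{2L}$.

Build $B$ blocks, each with levels $1,\dots,L$. Level $j$ of a block has one audience user and $(2Q)^{j-1}$ candidates. Within a block, the margin of a level-$i$ candidate on the level-$j$ audience user is
$$1\ \text{ if }i=j,\qquad-Q^{j-i}\ \text{ if }i<j,\qquad0\ \text{ if }i>j.$$
Margins across blocks are zero. Since $BL\le r$, Lemma 6 realizes these margins.

There are at most $BL(2Q)^L\le rA^{2L}\le K$ candidates. Seeding all of them gives each level-$j$ audience user the total margin
$$(2Q)^{j-1}-\sum_{i<j}Q^{j-i}(2Q)^{i-1}=Q^{j-1}>0.$$
So $\mathrm{OPT}(K)=BL$.

Now suppose a campaign takes $n_j$ candidates from level $j$ of some block. Hitting that block's level-$j$ user requires $n_j\ge1$ and $n_j>Qn_i$ for every $i<j$. Hitting $c\ge2$ users in the block therefore requires at least $Q^{c-1}\ge Q(c-1)$ of its candidates. Summing over blocks gives $\mathrm{OPT}(k)\le B+k/Q\le2B$. Hence $G\ge L/2\ge g/10$. □

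**COROLLARY 1.** *In the setting of Theorem 2, $G=O(1)$ when $k\ge\sqrt{rK}$. When $k\ge\max\{2,r^2\}$,*
$$G=\Theta\big(\min\{r,\log K/\log k\}\big).$$

PROOF. For the first claim, take $t=2$. For the second, put $\ell=\log K/\log k\ge1$. Taking $t=\lceil2\ell\rceil$ gives $\Phi\le2\ell+2$. Conversely, if $t<\ell/2$, then $(r/k)(K/r)^{1/t}\ge k^{\ell/t-1}\ge k\ge r$. So $\Phi\ge\min\{r,\ell/2\}$. □

**COROLLARY 2.** *On plain User-based instances with $d=\infty$ and rank $r$, the best single seed is a $4r$-approximation for RECMAX at every budget $k\ge1$. When the similarity matrix is part of the input, approximation within $r^{1-\epsilon}$ is NP-hard for every fixed $0<\epsilon<1$.*

PROOF. The guarantee is Lemma 3. For hardness, take a graph on $r$ vertices and apply Lemma 6 to the identity matrix minus its adjacency matrix. A vertex's audience user can be hit only if its candidate is seeded and no adjacent candidate is. So the hit users form an independent set, and every independent set is attainable with budget $r$. Approximating maximum independent set within $r^{1-\epsilon}$ is NP-hard [17]. □

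**Discussion.** Our lower bounds on the gap use inner products, whereas [1] uses Pearson correlation. The transfer costs one dimension. Normalize the audience vectors. Shrink all other vectors by a common factor, and pad them to unit length with one extra coordinate. In Lemma 6, this scales all margins on the audience equally. In Lemma 2, it preserves the signs and the ordering that we used, and ratings are chosen afterwards.

Now identify $\mathbb R^{r+1}$ isometrically with the zero-sum vectors in $\mathbb R^{r+2}$, and add 3 to every entry. The result is a complete rating matrix on $r+2$ items whose Pearson correlations are our inner products.

Thus, for Pearson correlation on $m$ fully rated items, the upper bounds on the gap hold with $r=m-1$ and the lower bounds with $r=m-2$. Theorem 2 remains tight up to constants for $m\ge3$. For even $m\ge4$, the exponent in Theorem 1 is exactly $\min\{d,m/2-1\}$. Six items already permit quadratic returns to the budget.

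Missing ratings can make the Pearson matrix have high rank, but Lemma 3 tolerates some of this. Suppose that, for every pair of users, the commonly rated items carry at least a $1/\kappa$ share of each user's total squared deviation from her mean. Let $w'$ be the cosine matrix of the centered rating vectors, padded with zeros. It has rank at most $m$, and $|w'|\le|w|\le\kappa|w'|$ entrywise. Defining $b$ from $w'$ gives $|b_{uv}|\le|a_{uv}|$ and $a_{uv}\le\kappa|b_{uv}|$. The same proof then shows that the best single seed is a $4\kappa m$-approximation.

## 7. CONCLUSIONS AND FUTURE WORK

We determined how much a larger budget can buy in RECMAX. The neighbor limit, usually chosen for speed and accuracy, turns out to control the answer. With a fixed limit $d\ge2$, optimal returns can be superlinear from rank four on, and our constructions reach polynomial gaps at constant rank. Without a limit, on plain instances, the gap is at most $4r$, and it is at most logarithmic in the larger budget once the smaller budget is at least $\max\{2,r^2\}$.

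These are worst-case results, and we have not measured the gap on real data. The experimental configuration of [1] falls under Theorem 1(a), not Theorem 2. Lemma 2 and Proposition 1 use finely spaced ratings and thresholds, so it is natural to ask what survives on a five-star scale with a tolerance on thresholds. It also remains to find the gap for plain instances when $d$ grows with the budgets, which would connect our two theorems.
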